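# Random-Order Online Summarization with Arbitrary Dissimilarities: A Tight Logarithmic Ratio with Only the Summary in Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online subset selection when dissimilarities are arbitrary nonnegative numbers, all representatives have the same price, and an item not kept on arrival is lost. The $N$ items arrive in uniformly random order. The benchmark is the incremental optimum, which knows the whole stream but must encode each item by a representative that has already arrived. We give an algorithm whose expected cost is $O(\log N)$ times the expected cost of this benchmark, and this order is optimal. The algorithm stores only its representatives, with two numbers each, and does not know $N$. The factor on the benchmark's encoding cost can be reduced to $1+\varepsilon$, with a factor $O(\varepsilon^{-2}\log N)$ on the price of its representatives. We prove related guarantees for bounded losses with diminishing returns and for batches of equal size $b$. The algorithm rests on measuring how well a new item represents old representatives. Every method that ignores this information, including those of Elhamifar and De Paolis Kaluza, has worst-case ratio $\Omega(\sqrt{N/b})$.

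## 1. Introduction

A summary of a dataset is a small set of its items that can stand in for the rest. The facility location objective makes this precise by charging for each representative and for the dissimilarity between each item and its representative. It accepts dissimilarities that are asymmetric or far from any metric [1, 2]. At this level of generality the offline problem contains set cover. Polynomial-time algorithms can nevertheless nearly match the encoding cost of any summary by using logarithmically more representatives [3, 4].

**Online Subset Selection.** Elhamifar and De Paolis Kaluza [1] proposed to summarize a stream while holding only the current representatives and the newest batch. They gave conditions under which a convex program solves each update exactly, and they observed good objective values on videos. Their analysis concerns a single update. It leaves open whether any method with so little memory can guarantee a good summary of the whole stream.

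Related guarantees need more structure or more freedom.

- For metrics, constant ratios are known in random order [5, 6], as are memoryless [7] and no-substitution [8] algorithms. The triangle inequality ensures that a typical member of a cluster can replace its center.
- Without a metric, Gupta, Kehne and Levin obtained logarithmic ratios for random-order set cover and facility location [10, 11]; see also [12]. Their facilities are listed in advance and can be bought at any time.
- Streaming submodular maximization [13, 14] recovers a constant fraction of the optimal gain. This gives no multiplicative bound on the cost that remains.

The closest work concerns online dominating set, which is the case of symmetric dissimilarities in $\{0,\infty\}$. Boyar et al. [15] introduced the incremental benchmark. They set aside irrevocable rejection because it defeats online algorithms in adversarial order. Doron Arad, Gal and Naor [16] allow any past vertex to be selected later. For maximum degree $\Delta$, they prove an $O(\log^2\Delta)$ upper bound in any order and an $\Omega(\log\Delta)$ lower bound in random order.

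**Paper Contributions.** For random order, a uniform price and the incremental benchmark, we show that the optimal ratio of expected costs is $\Theta(\log N)$. The upper bound holds for arbitrary dissimilarities, with irrevocable decisions and no stored items besides the summary. It extends to equal-size batches. We also obtain a $(1+\varepsilon)$ bicriteria guarantee for every sum of bounded losses with diminishing returns. For unweighted dominating set with $N$ and $\Delta$ known, we close the random-order gap in [16].

The updates of [1] do not depend on the dissimilarities from new items to old representatives. We prove that ignoring these entries forces a ratio of $\Omega(\sqrt{N/b})$ with batches of size $b$. Our algorithm uses them to treat the summary as a sample of the data that it encodes badly.

**Paper Organization.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves the guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

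## 2. Subset Selection Review

Let $\mathcal D$ be a set of $N\ge2$ items. The cost of representing $j$ by $i$ is $d_{ij}\in[0,\infty]$, with $d_{jj}=0$. The setting of [1] takes this form after subtracting $d_{jj}$ from column $j$. For a price $\lambda>0$, the offline problem is

$$\min_{S\subseteq\mathcal D}\ \lambda|S|+\sum_j\min_{i\in S}d_{ij}.\tag{1}$$

Now let the items arrive in uniformly random order. Write $S_{<j}$ for the members of $S$ that arrive before $j$, and $S_{\le j}$ for those that arrive no later than $j$. With $\min\varnothing=\infty$, define

$$\mathrm{Enc}(S)=\sum_j\min_{i\in S_{\le j}}d_{ij},\qquad J(S)=\lambda|S|+\mathrm{Enc}(S),\qquad \mathrm{OPT}=\min_S J(S).$$

An online algorithm irrevocably keeps or discards each item on arrival. If it keeps the set $R$, it pays $J(R)$, which is at least the value of $R$ in (1). The *incremental optimum* $\mathrm{OPT}$ is chosen after seeing the order. It therefore bounds the cost of every online algorithm from below, even one designed for the dataset.

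In the batch model, $N=Kb$ and the random order is cut into batches $B_1,\dots,B_K$ of size $b$. Decisions about a batch are made after seeing all of it. An item may be encoded by a representative from its own batch or an earlier one. We write $J_b$ and $\mathrm{OPT}_b$ for the resulting cost and optimum.

## 3. Online Subset Selection

### 3.1. Witnesses and Elections

An item can be kept for two reasons. It becomes a *witness* with probability proportional to its current encoding cost, truncated at a scale $\Lambda$. It is *elected* with a probability that grows with its ability to represent earlier witnesses and decays with time.

---

**Algorithm 1: Summarization by Witnesses**

**Input:** A stream of items and a scale $\Lambda>0$.

**Initialize:** $R=\varnothing$, an empty list $W$, and $t=0$.

For each arriving item $i$:

1. Increase $t$ by an independent exponential variable of mean 1.
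2. Set $y=1$. For each $(j,t_j,r_j)$ in $W$, in order of arrival, set
$$y\leftarrow\min\Big\{2(1+t_j)^2,\ \big(1+(1-d_{ij}/r_j)_+\big)\,y\Big\}.$$
3. Elect $i$ with probability $\min\{1,\ y/(1+t)^2\}$.
4. Let $r=\min\{\Lambda,\min_{k\in R}d_{ki}\}$. Independently, with probability $r/\Lambda$, make $i$ a witness and append $(i,t,r)$ to $W$.
5. Add $i$ to $R$ if it is elected or is a witness. Otherwise discard it.

**Output:** The representatives $R$.

---

Each arrival takes $O(1+|R|)$ operations. The state consists of the clock, the representatives and two numbers per witness.

Step 4 is Meyerson's rule [5]. Multiplicative updates on uncovered requests come from online set cover [9], and their connection to random order comes from [10, 12]. Here we combine them with a decay and a cap. The decay replaces normalization over a known list of candidates, so a weight can be computed from the summary when its item first appears. The cap prevents old evidence from causing elections for too long.

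### 3.2. Submodular Objectives

We analyze a more general procedure. Each item $j$ has a nonincreasing loss $\ell_j:2^{\mathcal D}\to[0,1]$ whose gains

$$\delta_j(i\mid S)=\ell_j(S)-\ell_j(S\cup\{i\})$$

are nonincreasing in $S$. Equivalently, $1-\ell_j$ is monotone and submodular. We call such losses *admissible*, and put

$$\mathrm{Loss}(S)=\sum_j\ell_j(S_{<j}).$$

Let $t_j$ be the time stamp of $j$, and let $R_t$ be the set kept strictly before time $t$. Define

$$g_j(i)=\frac{\delta_j(i\mid R_{t_j})}{\ell_j(R_{t_j})}\in[0,1],\qquad\text{with }0/0=0.$$

Every item $i$ has a left-continuous weight $x_t(i)$, starting from $x_0(i)=1$. Between witnesses, $y_t(i)=(1+t)^2x_t(i)$ is constant. A witness $j\ne i$ causes the update

$$x(i)\leftarrow\min\{2,\ (1+g_j(i))\,x(i)\}.\tag{2}$$

Thus $x_t(i)\le2$, and $y_t(i)$ is nondecreasing and at least 1. Put $p_t(i)=\min\{1,x_t(i)\}$.

On arrival, $i$ is elected with probability $p_{t_i}(i)$. Independently, it becomes a witness with probability $\ell_i(R_{t_i})$. Only the weight $x_{t_i}(i)$ is ever computed, and this requires only $i$ and the representatives with their stamps and witness labels.

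Algorithm 1 is the case

$$\ell_j(S)=\min\Big\{1,\ \min_{i\in S}d_{ij}/\Lambda\Big\},\qquad \delta_j(i\mid S)=\big(\ell_j(S)-d_{ij}/\Lambda\big)_+.\tag{3}$$

An item with loss 1 is always kept, and then encodes itself. Hence, for the output $R$ and for every $S$,

$$\mathrm{Enc}(R)\le\Lambda\,\mathrm{Loss}(R),\qquad \Lambda\,\mathrm{Loss}(S)\le\mathrm{Enc}(S)+\Lambda|S|.\tag{4}$$

## 4. Theoretical Analysis

Throughout this section the order is uniformly random, and $C$ denotes an absolute constant.

**Theorem 1.** *For arbitrary dissimilarities and $\varepsilon\in(0,1]$, Algorithm 1 with $\Lambda=5\lambda/\varepsilon$ satisfies*

$$\mathbb E\,J(R)\le\mathbb E\min_S\Big[(1+\varepsilon)\,\mathrm{Enc}(S)+\frac{C\log N}{\varepsilon^2}\,\lambda|S|\Big].$$

*In particular, $\varepsilon=1$ gives $\mathbb E\,J(R)\le O(\log N)\,\mathbb E\,\mathrm{OPT}$.*

The minimum is inside the expectation. The comparison set may therefore contain an item that arrived long before there was any evidence of its usefulness. Theorem 1 follows from the next result, in which the procedure has no parameters.

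**Theorem 2.** *For $N\ge1$ items with admissible losses, let $L_N=1+2\log_2(N+2)$. The procedure of Section 3.2, with the clock of Algorithm 1, satisfies $\mathbb E|R|\le3\,\mathbb E\,\mathrm{Loss}(R)+3$. Moreover, for every $\eta\in(0,1)$,*

$$(1-\eta)\,\mathbb E\,\mathrm{Loss}(R)\le\mathbb E\min_S\Big[\mathrm{Loss}(S)+\frac{37L_N}{\eta}|S|\Big]+3.$$

Batches strengthen the benchmark, because it may look ahead within a batch. The order of the ratio is unaffected.

**Theorem 3.** *For arbitrary dissimilarities and batches of any equal size $b$, there is a polynomial-time algorithm with $\mathbb E\,J_b(R)\le O(\log N)\,\mathbb E\,\mathrm{OPT}_b$. The only items it holds are its representatives and the current batch.*

### 4.1. Analysis for a Fixed Horizon

We first replace the clock by independent uniform stamps.

**Proposition 1.** *Let the losses be admissible and the stamps independent and uniform on $[0,T]$. Suppose that $\sum_{j\ne i}\delta_j(i\mid\varnothing)\le\Gamma$ for all $i$, and put $L=1+2\log_2(1+T)$. Then, for every $\eta\in(0,1)$,*

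$$\mathbb E|R|\le3\,\mathbb E\,\mathrm{Loss}(R)+\frac{3N}{T},\tag{5}$$

$$(1-\eta)\,\mathbb E\,\mathrm{Loss}(R)\le\mathbb E\min_S\Big[\mathrm{Loss}(S)+\frac{37L}{\eta}|S|\Big]+\frac{3N\Gamma}{T^2}.\tag{6}$$

Give each item its own two independent uniform coins. A superscript $-j$ refers to the run with $j$ deleted and all other stamps and coins unchanged. A superscript $-ij$ deletes both $i$ and $j$. The weight of a deleted item is still defined by (2). We use two facts repeatedly:

- The runs with and without $j$ agree before time $t_j$.
- If $j$ is discarded, they agree at all times.

For $i\ne j$, define

$$\varphi_{ij}(t)=\mathbb E\big[p_t^{-ij}(i)\,\delta_j(i\mid R_t^{-ij})\big].$$

This quantity measures both how fast $j$ raises the weight of $i$ and how fast electing $i$ lowers the loss of $j$. The second reading gives a bound on it.

**Lemma 1.** *With sums over ordered pairs of distinct items,*

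$$\frac1T\sum_{i\ne j}\int_0^T\varphi_{ij}(t)\,dt\le N,\qquad \frac1{T^2}\sum_{i\ne j}\int_0^Tt\,\varphi_{ij}(t)\,dt\le\mathbb E\,\mathrm{Loss}(R).$$

*Proof.* Fix $j$ and let $h(t)=\ell_j(R_t^{-j})$. This is a nonincreasing step function with values in $[0,1]$, and it is independent of $t_j$. The expected loss of $j$ is therefore $T^{-1}\mathbb E\int_0^Th$.

Let $a_i$ be the drop of $h$ at $t_i$. Then $\sum_ia_i\le1$ and $\sum_it_ia_i\le\int_0^Th$. In the run without $j$, condition on $t_i=t$ and on the stamps and coins of the other items. Item $i$ is kept with probability at least $p_t^{-ij}(i)$, and in that case $a_i=\delta_j(i\mid R_t^{-ij})$. Hence $\mathbb E[a_i\mid t_i=t]\ge\varphi_{ij}(t)$. Take expectations in the two inequalities and sum over $j$. ∎

*Proof of (5).* The expected number of witnesses is $\mathbb E\,\mathrm{Loss}(R)$. Item $i$ is elected with probability at most $T^{-1}\mathbb E\int_0^Tx_t^{-i}(i)\,dt$.

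In the run without $i$, the function $(1+t)x_t(i)$ starts at 1 and stays positive. Between witnesses its derivative is $-x_t(i)$. Since $x\le2p$, a witness $j$ raises it by at most $2(1+t_j)g_j(i)p_{t_j}(i)$. Given $t_j=t$, the expected increase due to $j$ is thus at most $2(1+t)\varphi_{ij}(t)$. Therefore

$$\mathbb E\int_0^Tx_t^{-i}(i)\,dt\le1+\frac2T\sum_{j:\,j\ne i}\int_0^T(1+t)\varphi_{ij}(t)\,dt.$$

Divide by $T$, sum over $i$ and apply Lemma 1. The expected number of elected items is at most $3N/T+2\,\mathbb E\,\mathrm{Loss}(R)$. ∎

To prove (6), define the *missed gain* of $i$ by

$$G_i=\sum_{j:\,t_j>t_i}\delta_j(i\mid R_{t_j}).$$

We have $G_i\le\Gamma$, and $G_i=0$ if $i$ is kept. Admissibility gives

$$\ell_j(R_{t_j})-\ell_j(S_{<j})\le\ell_j(R_{t_j})-\ell_j(R_{t_j}\cup S_{<j})\le\sum_{i\in S_{<j}}\delta_j(i\mid R_{t_j}).$$

Summing over $j$, we obtain, simultaneously for all $S$,

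$$\mathrm{Loss}(R)\le\mathrm{Loss}(S)+\sum_{i\in S}G_i.\tag{7}$$

We cover the terms of $G_i$ by three sums:

- $G_i^{\rm far}$ contains the terms with $t_j>t_i/\eta$ and $x_{t_j}(i)\ge1$.
- $G_i^{\rm low}$ contains the terms with $x_{t_j}(i)<1$.
- $G_i^{\rm near}$ contains the terms with $t_j\le t_i/\eta$.

The first sum records items that were discarded long ago and would now be elected with certainty. It can be large for one item, but its total over all items is small.

**Lemma 2.** $\ \mathbb E\sum_iG_i^{\rm far}\le\eta\,\mathbb E\,\mathrm{Loss}(R)$.

*Proof.* If the term of $j$ in $G_i^{\rm far}$ is nonzero, then $i$ was discarded and $p_{t_j}(i)=1$. The run before $t_j$ then agrees with the run without $i$ and $j$. So the term is at most

$$\mathbf 1\{t_i<\eta t_j\}\ p_{t_j}^{-ij}(i)\ \delta_j(i\mid R_{t_j}^{-ij}).$$

By independence, this has expectation $\eta T^{-2}\int_0^Tt\,\varphi_{ij}(t)\,dt$. Apply Lemma 1. ∎

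For the other two sums we use $1+g\ge2^g$ and $1-e^{-g}\ge g/2$, both valid for $g\in[0,1]$.

**Lemma 3.** $\ \Pr[G_i^{\rm low}>4L]\le e^{-L}$.

*Proof.* Let $Z$ be the sum of $g_j(i)$ over the witnesses $j$ that index terms of $G_i^{\rm low}$. At each of them the cap in (2) is inactive, so $y(i)$ is multiplied by at least $2^{g_j(i)}$. Since $y(i)$ is nondecreasing and lies in $[1,2(1+T)^2]$, we have $Z\le L$.

Condition on all stamps and expose the coins in order of arrival. Whether $j$ indexes a term of $G_i^{\rm low}$ is determined before its coins are exposed. If it does, write $\ell,g,\delta$ for its loss, relative gain and gain. Then

$$\mathbb E\big[e^{-g\mathbf 1\{j\text{ is a witness}\}}\mid\text{past}\big]=1-\ell(1-e^{-g})\le1-\delta/2\le e^{-\delta/2}.$$

Thus $\mathbb E\exp(G_i^{\rm low}/2-Z)\le1$, and Markov's inequality finishes the proof. ∎

The last lemma says that the decision to discard an item remains sound until time has grown by a factor $1/\eta$.

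**Lemma 4.** $\ \Pr[G_i^{\rm near}>33L/\eta]\le2e^{-L}$.

*Proof.* Condition on $t_i=t\in(0,T)$. If $G_i^{\rm near}>0$, then $i$ was discarded. In that case $x_t(i)<1$, and the run agrees with the run without $i$. All quantities below refer to the latter run.

For $s\in[3t/4,t]$, let $Z_s$ be the sum of $g_j(i)$ over witnesses with $t_j\in[3t/4,s)$. We claim that

$$x_t(i)<1\ \Longrightarrow\ Z_t\le L.\tag{8}$$

If an update at a time $s\in[3t/4,t)$ reached the cap, we would have

$$x_t(i)\ge2\Big(\frac{1+s}{1+t}\Big)^2\ge\frac98.$$

So when $x_t(i)<1$, every witness in this interval multiplies $y(i)$ by at least $2^{g_j(i)}$. Then $2^{Z_t}\le y_t(i)<(1+T)^2$, which proves (8).

Next consider the gain that $i$ offers to the items still to come,

$$M_s=\sum_{j\ne i:\ t_j\ge s}\delta_j(i\mid R_s).$$

It is nonincreasing in $s$, because terms disappear and gains diminish. Given the history before $s$, the remaining stamps are independent and uniform on $[s,T]$. Each remaining item therefore arrives at rate $1/(T-s)$. On $[3t/4,t]$, the bounded process

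$$Q_s=\exp\Big(\frac12\int_{3t/4}^s\frac{M_u}{T-u}\,du-Z_s\Big)$$

has drift

$$\frac{Q_s}{T-s}\sum_{j\ne i:\ t_j\ge s}\Big[\frac{\delta_j}{2}-\ell_j\big(1-e^{-g_j}\big)\Big]\le0,$$

where $\delta_j$, $\ell_j$ and $g_j=\delta_j/\ell_j$ are evaluated at $R_s$. Hence $\mathbb E\,Q_t\le1$. By monotonicity of $M$, we have $Q_t\ge\exp\big(tM_t/(8T)-Z_t\big)$. Together with (8), this yields

$$\Pr\big[x_t(i)<1\ \text{ and }\ tM_t/T>16L\big]\le e^{-L}.\tag{9}$$

Finally, fix a history before $t$ with $tM_t/T\le16L$. Since gains diminish,

$$G_i^{\rm near}\le V:=\sum_{j\ne i:\ t\le t_j\le t/\eta}\delta_j(i\mid R_t).$$

Put $a=\min\{T,t/\eta\}$. Each remaining item enters this sum independently, with probability $(a-t)/(T-t)\le a/T\le t/(\eta T)$. So $V$ is a sum of independent $[0,1]$ variables with mean $\mu\le16L/\eta$. From $\mathbb E\,e^V\le e^{(e-1)\mu}\le e^{2\mu}$ we get $\Pr[V>33L/\eta]\le e^{-L}$. Combine this with (9). ∎

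*Proof of (6).* Let $F_i$ be the event that $G_i^{\rm low}+G_i^{\rm near}>37L/\eta$. Lemmas 3 and 4 give $\Pr[F_i]\le3e^{-L}\le3/T^2$. In every outcome,

$$G_i\le37L/\eta+G_i^{\rm far}+\Gamma\,\mathbf 1_{F_i}.$$

By (7),

$$\mathrm{Loss}(R)\le\min_S\Big[\mathrm{Loss}(S)+\frac{37L}{\eta}|S|\Big]+\sum_{i\in\mathcal D}\big(G_i^{\rm far}+\Gamma\,\mathbf 1_{F_i}\big).$$

Take expectations and apply Lemma 2. ∎

### 4.2. Streams of Unknown Length

*Proof of Theorem 2.* Let $T$ be the clock value after $N+1$ exponential increments. Given $T$, the first $N$ clock values are the order statistics of $N$ independent uniform points of $[0,T]$. The arrival order is uniform and independent of the clock. So, given $T$, the items' stamps are independent and uniform.

Apply Proposition 1 with $\Gamma=N-1$ and average over $T$. The gamma distribution gives

$$\mathbb E\,T=N+1,\qquad \mathbb E[N/T]=1,\qquad \mathbb E[N(N-1)/T^2]\le1.$$

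For a fixed order, the minimum in (6) is a concave function of $T$. Jensen's inequality therefore lets us replace $L$ by $L_N$. ∎

*Proof of Theorem 1.* Put $\eta=\varepsilon/5$, so that $\lambda=\eta\Lambda$ and $(1+3\eta)/(1-\eta)\le1+\varepsilon$. By (4) and Theorem 2,

$$\begin{aligned}\mathbb E\,J(R)&\le(1+3\eta)\Lambda\,\mathbb E\,\mathrm{Loss}(R)+3\lambda\\&\le(1+\varepsilon)\,\mathbb E\min_S\Big[\Lambda\,\mathrm{Loss}(S)+\frac{37L_N\Lambda}{\eta}|S|\Big]+7\Lambda.\end{aligned}\tag{10}$$

Now use the second inequality in (4). A set with finite encoding cost is nonempty, so the last term is absorbed into the constant $C$. ∎

The same bound applies to the offline objective (1) when good representatives are not too rare.

**Corollary 1.** *Partition $\mathcal D$ into groups $P_1,\dots,P_k$. Suppose that, for each $a$, there are $m_a\ge1$ items $i$ with $\sum_{j\in P_a}d_{ij}\le e_a$. Then the algorithm of Theorem 1 satisfies*

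$$\mathbb E\,J(R)\le(1+\varepsilon)\sum_ae_a+\frac{C\lambda}{\varepsilon^2}\Big(k\log N+\sum_a\frac{|P_a|}{m_a}\Big).$$

*Proof.* For each $a$, put into $S$ the first of its $m_a$ items to arrive. A given member of $P_a$ arrives no later than that item with probability at most $1/m_a$. Hence $\Lambda\,\mathbb E\,\mathrm{Loss}(S)\le\sum_a(e_a+\Lambda|P_a|/m_a)$. Apply (10). ∎

Our second consequence concerns the problem of [15, 16]. A set of vertices is an *incremental dominating set* if its members in each prefix of the order dominate that prefix.

**Corollary 2.** *Unweighted incremental dominating set in random order admits a ratio of expected costs $O(\log N)$, even when vertices can be selected only on arrival. If $N$ and the maximum degree $\Delta$ are known, the ratio is $O(\log(\Delta+2))$.*

*Proof.* Let $\ell_j(S)$ be 0 if $S$ dominates $j$, and 1 otherwise. Undominated arrivals are always kept, so $R$ is feasible. Every feasible $S$ has $\mathrm{Loss}(S)\le|S|$, and Theorem 2 gives the first claim.

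For the second, use as the clock $N$ sorted uniform points of $[0,T]$, with $T=\Delta+1$. Apply Proposition 1 with $\Gamma=\Delta$ and $\eta=1/2$. Both additive terms are at most $3N/(\Delta+1)$, and every dominating set has at least $N/(\Delta+1)$ vertices. ∎

### 4.3. Batches

*Proof of Theorem 3.* Rescale so that $\lambda=1$, and use the losses (3) with $\Lambda=1$. We treat the first batch separately, and then show that looking ahead within later batches is worth little.

*The first batch.* For a nonempty set $B$ of at most $b+1$ items, let

$$\mathrm{opt}(B)=\min_{S\subseteq B}\Big[|S|+\sum_{j\in B}\ell_j(S)\Big]\ge1.$$

Form copies $(j,0),\dots,(j,b)$ of each $j\in B$. Every copy represents others as $j$ does. The copy $(j,0)$ has loss $\ell_j$, and the other copies have loss zero. Run the procedure on the copies, with independent uniform stamps and $T=(b+1)^2$. Let $R(B)$ be the set of items with a kept copy. Let $c(B)$ be $|R(B)|$ plus the total loss of this run.

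Take a set attaining $\mathrm{opt}(B)$, and for each member $i$ select the earliest of $(i,1),\dots,(i,b)$. A copy $(j,0)$ precedes the selected copy of its best representative with probability $1/(b+1)$. Such events add at most 1 to the expected loss. Proposition 1, with $\Gamma=b+1$ and $\eta=1/2$, gives

$$\mathbb E\,c(B)\le O(\log N)\,\mathrm{opt}(B).\tag{11}$$

The algorithm keeps $R^{(1)}=R(B_1)$. Its cost on the first batch is at most $c(B_1)$, and $\mathrm{opt}(B_1)\le\mathrm{OPT}_b$. This settles $K=1$, so assume $K\ge2$.

*The second batch.* We use a leave-one-out argument. Let $w$ be the item at a fixed position of $B_2$, and put $B'=B_1\cup\{w\}$. Couple the runs on $B_1$ and $B'$ by sharing stamps and coins. If $w\notin R(B')$, the two runs keep the same copies. Hence

$$\ell_w(R^{(1)})\le\mathbf 1\{w\in R(B')\}+\big(\text{loss of }(w,0)\text{ in the run on }B'\big).$$

Summed over the $b+1$ choices of $w\in B'$, the right side equals $c(B')$. Given $B'$, the item $w$ is uniform in it. Since $\mathrm{opt}(B')\le\mathrm{opt}(B_1)+1$, inequality (11) yields

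$$\mathbb E\sum_{w\in B_2}\ell_w(R^{(1)})\le O(\log N)\,\mathbb E\,\mathrm{OPT}_b.\tag{12}$$

*The remaining stream.* The algorithm processes $B_2,\dots,B_K$ one item at a time, with the admissible losses $\ell_j(R^{(1)}\cup\cdot\,)$. Given $B_1$ and $R^{(1)}$, these items are in uniform order. By Theorem 2 and (4), it suffices to find a set $S$ of remaining items with

$$\mathbb E\big[\mathrm{Loss}(S)+|S|\log N\big]\le O(\log N)\,\mathbb E\,\mathrm{OPT}_b.\tag{13}$$

Let $S$ be optimal for the batch problem on $B_2,\dots,B_K$ alone. Put $S_k=S\cap(B_2\cup\dots\cup B_k)$ and

$$X=\sum_{k=2}^{K-1}\sum_{j\in B_k}\ell_j(S_k),\qquad Y=\sum_{k=2}^{K-1}\sum_{j\in B_{k+1}}\ell_j(S_k).$$

The stream $B_2,\dots,B_K$ has the same law as $B_1,\dots,B_{K-1}$, and restricting a solution to a prefix cannot raise its cost. So $\mathbb E[|S|+X]\le\mathbb E\,\mathrm{OPT}_b$. Also,

$$\mathrm{Loss}(S)\le\sum_{w\in B_2}\ell_w(R^{(1)})+Y.$$

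We compare $Y$ with $X$ by a standard symmetrization. Fix any deterministic chain $S_2\subseteq\dots\subseteq S_K\subseteq\mathcal D$ with $|S_K|=s\ge1$. There are at most $N^{2s}$ such chains. Consider the terms of $Y-3X$ with $k$ of one parity. Pair corresponding positions of $B_k$ and $B_{k+1}$, and condition on the unordered pairs of items.

The pairs have independent uniform orientations. A pair whose losses under $S_k$ are $u,v\in[0,1]$ contributes $\xi=v-3u$ or $\xi=u-3v$ with equal probability. Thus

$$\mathbb E\,e^{\xi/2}=e^{-(u+v)/2}\cosh(u-v)\le e^{-(u+v)/2+(u-v)^2/2}\le1.$$

The terms of one parity therefore sum to more than $10s\ln N$ with probability at most $N^{-5s}$. A union bound over parities and chains has total probability at most $2\sum_{s\ge1}N^{-3s}\le1/N$. Since $Y\le N$, the optimal chain satisfies

$$\mathbb E\,Y\le3\,\mathbb E\,X+20\ln N\cdot\mathbb E|S|+1.$$

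Together with (12), this proves (13). ∎

## 5. Lower Bounds

In this section $\lambda=1$ and $d_{ij}\in\{0,1\}$. We say that $i$ *covers* $j$ if $d_{ij}=0$. Every item covers itself, and all entries not specified equal 1. An item that no other representative covers costs 1, whether or not it is kept.

### 5.1. The Logarithm Is Necessary

A logarithmic lower bound for random order appears in [16], building on [10]. For completeness, we give a short version of the standard halving argument in our model.

**Theorem 4.** *Let $h\ge1$ and $N=4^h+2^h-1$. For every randomized online algorithm, with unrestricted memory, there is a symmetric instance on which, in random order, $\mathbb E\,\mathrm{OPT}\le3$ and $\mathbb E\,J(R)\ge h/2$.*

*Proof.* For each string $u\in\{0,1\}^h$, create $2^h$ *candidates* labeled $u$. All candidates cover one another. Choose a uniform secret string $\sigma$. For $a=1,\dots,h$, create $2^{h-a}$ *probes* of level $a$. Such a probe and a candidate cover each other exactly when the candidate's label agrees with $\sigma$ on the first $a$ bits.

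The benchmark keeps the first candidate, the first candidate labeled $\sigma$, and all probes that precede the latter. Its expected cost is at most $2+(2^h-1)/(2^h+1)<3$.

Tell the algorithm all labels and levels, and reveal the first $a$ bits of $\sigma$ when a probe of level $a$ arrives. This determines every dissimilarity among the items seen. Call a probe a *record* if its level exceeds that of every earlier probe. Level $a$ contains more than half of the probes of level at least $a$, so the expected number of records is at least $h/2$.

A candidate kept when $a$ bits are known covers a later record of level $a+q$ with probability at most $2^{-q}$. It thus covers at most one later record in expectation. Each kept candidate costs 1, and so does each record not covered by an earlier kept candidate. The expected cost is therefore at least $h/2$ on average over $\sigma$, and hence for some $\sigma$. ∎

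### 5.2. New Items Must Be Tested on Old Ones

Call a batch algorithm *forward-only* if it reads $d_{ij}$ only when $i$ has already been kept, or when $i$ and $j$ lie in the same batch. For a given $\lambda$, the exact, greedy and convex updates of [1, Eqs. (6), (9), (10)] are all forward-only.

**Theorem 5.** *Let $m=\lfloor\frac12\sqrt{N/b}\rfloor\ge1$. For every randomized forward-only algorithm, there is an instance on which, in random order, $\mathbb E\,\mathrm{OPT}_b\le3$ and $\mathbb E\,J_b(R)\ge m/2$.*

*Proof.* Choose $m$ *leaves* and $m$ other items, called *centers*, uniformly at random. All non-leaves cover one another, and each center covers every leaf. The benchmark keeps the first non-leaf, the first center, and the leaves preceding that center. Its expected cost is at most 3.

Fix the order, the leaves and the algorithm's coins. Consider a reference run on the instance without centers. Mark the first $m$ non-leaves that it keeps, or all that it keeps if there are fewer. Also mark every non-leaf that shares a batch with a leaf. At most $mb$ items are marked, so some center is marked with probability at most $m^2b/(N-m)\le1/2$.

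Suppose that no center is marked. The actual run then reads the same values as the reference run until it has kept $m$ non-leaves or the stream ends. In the first case it pays at least $m$. In the second it has kept no center, and each leaf costs 1. Averaging over the choice of leaves and centers gives the instance. ∎

**Remark 1.** Both the incremental benchmark and an assumption on the order are needed. On a star, the value of (1) is 1, while every online algorithm pays for the $(N-1)/2$ leaves that precede the center on average.

For adversarial order, present $m$ mutually covering candidates, followed by $m$ leaves covered by one random candidate. Then $\mathrm{OPT}\le2$. An algorithm that keeps $r$ candidates pays at least $r+(1-r/m)m=m$ in expectation.

## 6. Conclusions

For uniformly priced representatives in random order, a summary holds enough information to guide its own construction, even when the dissimilarities have no structure. Testing each new item on the stored witnesses gives the optimal $\Theta(\log N)$ ratio against the incremental optimum, while omitting this test costs $\Omega(\sqrt{N/b})$ in the worst case.

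Our results do not cover temporally correlated streams such as raw video, and Remark 1 shows that an extension would need some restriction on the order. It also remains open whether the logarithmic ratio holds against the batch benchmark for arbitrary unequal batch sizes.
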